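\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{statement}{Statement}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rzero}{\mathcal{R}^{(0)}_W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fr}{\mathrm{F}}

\begin{document}

\title{Zero-Error Coding Under Joint-Type Constraints:\\
A Formula on Bipartite Graphs and\\ Uncomputability on All Others}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several sources choose codewords independently. Whenever two sources are adjacent in a given graph, \emph{every} pair of their codewords must have a joint type that satisfies given linear inequalities. On bipartite graphs we determine the rate region by a single-letter formula. This gives the exact exponent of the $\gamma$-uniform set systems of Levi, Vilenchik, Langberg and Effros. On every other graph, including the triangle, we show that no algorithm approximates the sum capacity within any additive constant. When the number of sources is unbounded, none approximates it within any constant factor. The negative results use the undecidability theorem of Bowen, Chapman and Vidick for tailored games. The dichotomy between bipartite and other graphs carries over to the zero-error sum capacity of a class of deterministic multicast interference channels, where the formula is exact up to a term that vanishes for large payload alphabets.
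\end{abstract}

\section{Introduction}
\label{sec:intro}

Sources that share a medium disturb one another. Over a block, the disturbance between two sources often depends only on the \emph{joint type} of their codewords, that is, on how often each pair of letters occurs. The number of collisions, the cross-correlation and the received power are all linear functions of the joint type. If a small probability of failure is allowed, only typical pairs of codewords matter. With zero error every pair matters, and the sources cannot coordinate to avoid the bad ones.

Levi, Vilenchik, Langberg and Effros \cite{LVLE} met this problem when comparing zero and $\varepsilon$ error in interference channels. They call $A_1,A_2\subseteq[Q]^n$ \emph{$\gamma$-uniform} if, for all $x\in A_1$ and $y\in A_2$, each pair of letters occurs in $(x,y)$ with frequency between $(1-\gamma)/Q^2$ and $(1+\gamma)/Q^2$. They turn such systems into zero-error codes for erasure/identity channels. Their constructions are too small to beat time sharing, but their upper bound leaves room for systems that would.

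\begin{question}
\label{q:gamma}
What is the exact exponent of the largest $\gamma$-uniform set systems?
\end{question}

A network with more sources has a graph that records which sources disturb which, and a constraint on each edge. This leads to the general question.

\begin{question}
\label{q:general}
For which graphs can one determine the best rates of codebooks whose joint types obey linear constraints along the edges?
\end{question}

The obvious codes split the block into segments and give each source a fixed composition on each segment. They are not always optimal. Let $k$ sources use the complex alphabet $\{\pm1,\pm\mathrm{i}\}$, and require $\sum_i x_iy_i=0$ for any codewords $x,y$ of distinct sources. The segment codes have sum rate at most $2$ (Section~\ref{sec:pre}). But all sources may send words $(a,\mathrm{i}a)$ of length two at once, since $aa'+(\mathrm{i}a)(\mathrm{i}a')=0$. This gives sum rate $k$, a gain as soon as $k\ge3$. The gain comes from a symmetry that all the codebooks share. We show that an odd cycle can force good codes to have such symmetries, and can impose arbitrary relations on them.

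\subsection{Our contribution}

We answer both questions. Section~\ref{sec:model} gives the model, and Section~\ref{sec:pre} gives preliminaries and previous work.

In Section~\ref{sec:bip} we show that segment codes are optimal on every bipartite graph (Theorem~\ref{the:bip}). This answers Q.\ref{q:gamma}. For $0\le\gamma\le1$ the exponent is $1+h(\gamma/2)$ when $Q=2$, and for every $Q$ it is too small for the rate guaranteed in \cite{LVLE} to beat time sharing.

Section~\ref{sec:odd} contains our main result. On every graph that is not bipartite, the sum capacity cannot be computed within any additive constant (Theorem~\ref{the:odd}). So the answer to Q.\ref{q:general} is: exactly the bipartite graphs. Constraints on the joint type of three sources include those on a triangle, so they too lead to uncomputability. In Section~\ref{sec:factor} we rule out approximation within any constant factor when the number of sources is unbounded (Theorem~\ref{the:factor}). In these results the alphabets and the constraints are part of the input.

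In Section~\ref{sec:channel} we transfer the dichotomy to deterministic multicast channels in which the headers of the sources decide how much payload is erased. There the formula holds up to an explicit error term (Theorem~\ref{the:channel}). We conclude in Section~\ref{sec:conc}.

\section{Model}
\label{sec:model}

Logarithms are binary, $H$ is entropy and $h$ is the binary entropy function. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_\Fr$ for the Frobenius norm.

\textbf{Sources}: The sources are the vertices $1,\dots,k$ of a simple graph $G$. Source $j$ has a finite alphabet $\Sigma_j$.

\textbf{Constraints}: A constraint consists of an edge $jj'$, a function $f:\Sigma_j\times\Sigma_{j'}\to\mathbb{Q}$ and a bound $b\in\mathbb{Q}$. A \emph{system} $\cK$ on $G$ is a finite list of constraints. An edge may carry several, so two-sided bounds and equations are allowed.

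\textbf{Codes}: A code of length $n$ is a tuple of nonempty sets $A_j\subseteq\Sigma_j^n$ such that, for each constraint,
\[
\frac1n\sum_{i=1}^n f(x_i,y_i)\le b\quad\text{for all }x\in A_j,\ y\in A_{j'}.
\]
We consider only systems that have at least one code.

\textbf{Rates}: The rate of source $j$ is $\frac1n\log|A_j|$. A tuple $(R_1,\dots,R_k)$ is \emph{achievable} if for each $\eta>0$ some code has rates at least $R_j-\eta$. The \emph{sum capacity} $C(\cK)$ is the supremum of the sum of the rates over all codes.

\textbf{Schemes}: A scheme is a random tuple $(p_1,\dots,p_k)$ taking finitely many values, where $p_j$ is a distribution on $\Sigma_j$. Each value describes the compositions on one segment. Let $f^*(p,p')$ and $f_*(p,p')$ be the largest and smallest mean of $f$ under a coupling of $p$ and $p'$. A scheme is \emph{admissible} if
\[
\E f^*(p_j,p_{j'})\le b\quad\text{for each constraint.}
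\]

\section{Preliminaries and previous work}
\label{sec:pre}

The following statement says that segment codes are optimal.

\begin{statement}
\label{state:1}
A tuple $(R_1,\dots,R_k)$ is achievable if and only if some admissible scheme has $R_j\le\E H(p_j)$ for all $j$.
\end{statement}

One direction holds on every graph.

\begin{lemma}
\label{lem:segments}
Every tuple described in Statement~\ref{state:1} is achievable. These tuples form a closed set. The maximum of $\sum_j\E H(p_j)$ over admissible schemes can be computed from $\cK$ to any accuracy.
\end{lemma}

\begin{proof}
By linear programming duality, $f^*(p,p')$ is the minimum of $\ip{\alpha}{p}+\ip{\beta}{p'}$ over a finite, computable list of rational pairs $(\alpha,\beta)$ with $\alpha(a)+\beta(a')\ge f(a,a')$ for all $a,a'$. Let an admissible scheme take the value $(p_{j,u})_j$ with probability $\lambda_u$, and put $m_{j,u}=\lambda_up_{j,u}$. For each constraint and each $u$ fix a minimizing pair. Then
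\begin{equation}
\label{eq:dual}
\sum_u\big(\ip{\alpha_u}{m_{j,u}}+\ip{\beta_u}{m_{j',u}}\big)\le b.
\end{equation}
These inequalities, together with $m_{j,u}\ge0$, $\sum_am_{j,u}(a)=\lambda_u$ and $\sum_u\lambda_u=1$, define a rational polytope whose points are admissible schemes. Rational points are dense in it and the entropies are continuous, so we may assume that all $m_{j,u}$ are rational.

Let $n$ be a multiple of the denominators, and split the block into segments of lengths $n\lambda_u$. Let $A_j$ consist of the words in which each letter $a$ occurs $nm_{j,u}(a)$ times in segment $u$. By \eqref{eq:dual} this is a code, and its rates tend to $\E H(p_j)$.

By Carath\'eodory's theorem, $k+|\cK|+1$ values of $u$ suffice. The admissible schemes with that many values form a finite, computable union of rational polytopes. This proves the other two claims.
\end{proof}

The other direction fails for the example in Section~\ref{sec:intro} when $k\ge3$. Its constraints are equations. Hence, for each value of an admissible scheme, all couplings of $p_j$ and $p_{j'}$ give the product of the letters the same mean. This forces $(a-\tilde a)(a'-\tilde a')=0$ for all $a,\tilde a$ in the support of $p_j$ and all $a',\tilde a'$ in that of $p_{j'}$. So at most one $p_j$ is not a point mass, and $\sum_j\E H(p_j)\le2$.

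\subsection{Previous work}

Ahlswede, El Gamal and Pang \cite{AEP} found the largest pairs of binary codebooks at a constant Hamming distance. Sgall \cite{Sgall} bounded pairs of families with few intersection sizes. The upper bound of \cite{LVLE} is derived from his. For $Q=2$, the bounds of \cite{LVLE} place the exponent in Q.\ref{q:gamma} between $1+h(\gamma/4)$ and $1+\gamma/2+h(\gamma/2)$. Yu, Anantharam and Chen \cite{YAC} determined the rate region of two codebooks with one prescribed joint type.

The converse in Theorem~\ref{the:bip} is a short consequence of a coupling that reads one word forward and the other backward. That coupling is due to Demin \cite{Demin}, who used it for recovering pairs; see also Sha \cite[Lemma~3.1]{Sha}. Courtade, Fathi and Mikulincer \cite{CFM} used a similar time reversal in Gaussian space.

Undecidability is known for other multi-user problems, such as the solvability of network coding \cite{Li}. Our reductions start from the theorem of Bowen, Chapman and Vidick \cite{BCV}, which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}. Describing operators by the inner products of vectors indexed by words is familiar from \cite{NPA}. Our task is to recover the operators from nothing but the sizes of the codebooks, when no codebook is constrained against itself.

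\subsection{An undecidable problem about matrices}

A \emph{game} has finitely many questions $x$, disjoint finite sets $S_x$ of variables, and a distribution on pairs of questions. For each pair $(x,x')$ in its support, some answers $(a,a')\in\{\pm1\}^{S_x}\times\{\pm1\}^{S_{x'}}$ are \emph{rejected}. A \emph{strategy} of dimension $n$ assigns a Hermitian unitary $n\times n$ matrix $T_s$ to each variable, so that the matrices of each question commute. Put $E^x_a=\prod_{s\in S_x}(I+a_sT_s)/2$. The strategy answers $(a,a')$ with probability
\[
\tfrac1n\tr\big(E^x_aE^{x'}_{a'}\big)=\tfrac1n\big\|E^x_aE^{x'}_{a'}\big\|_\Fr^2 .
\]
We use the following part of the main theorem of \cite{BCV}, known as $\mathrm{TailoredMIP}^*=\mathrm{RE}$.

\begin{fact}[\cite{BCV}]
\label{fact:bcv}
There is an algorithm that turns a Turing machine into a game with the following properties. If the machine halts, some strategy consisting of signed permutation matrices is never rejected. Otherwise, every strategy is rejected with probability at least $1/2$.
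\end{fact}

\begin{definition}
A \emph{presentation} $(S,\Psi)$ is a finite set $S$ of variables and a finite set $\Psi$ of noncommutative polynomials $\psi=\sum_w\psi_ww$ with integer coefficients, where $w$ ranges over words in $S$. It is \emph{solvable} if some signed permutation matrices $T=(T_s)_{s\in S}$ satisfy $\psi(T)=0$ for all $\psi\in\Psi$. It is \emph{almost solvable} if for each $\eta>0$ there are $n$ and real orthogonal $n\times n$ matrices with $\|\psi(T)\|_\Fr^2\le\eta n$ for all $\psi\in\Psi$.
\end{definition}

\begin{lemma}
\label{lem:source}
There is an algorithm that turns a Turing machine into a presentation which is solvable if the machine halts, and is not almost solvable otherwise.
\end{lemma}

\begin{proof}
Take the game of Fact~\ref{fact:bcv}. Let $\Psi$ contain $s^2-1$ for each variable, the commutators within each $S_x$, and
\[
\prod_{s\in S_x}(1+a_ss)\prod_{s\in S_{x'}}(1+a'_ss)
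\]
for each rejected answer. The halting case is immediate.

Suppose that a sequence of orthogonal tuples makes each polynomial $o(\sqrt n)$ in Frobenius norm. Fix a question and correct its matrices in turn. To correct $T_s$, average $(T_s+T_s^\top)/2$ over conjugation by the finite group generated by the matrices already corrected. The average is a symmetric contraction that commutes with them. It is within $o(\sqrt n)$ of $T_s$, so its square is within $o(\sqrt n)$ of $I$. Replacing its eigenvalues by their signs, with $+1$ for zero, therefore moves it by $o(\sqrt n)$. We obtain strategies whose rejection probability tends to zero, so the machine halts.
\end{proof}

\section{Bipartite graphs}
\label{sec:bip}

\subsection{The rate region}

\begin{theorem}
\label{the:bip}
Statement~\ref{state:1} holds for every system on a bipartite graph. In particular, the sum capacity of such a system can be computed to any accuracy.
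\end{theorem}

We use Demin's coupling, stated for arbitrary alphabets. Conditional laws given events of probability zero are chosen arbitrarily.

\begin{lemma}[\cite{Demin}]
\label{lem:coupling}
Let $\mu$ and $\nu$ be laws of words $X$ and $Y$ of length $n$. For all $i$, $x_{<i}$ and $y_{>i}$, let $\pi_i(\cdot,\cdot\mid x_{<i},y_{>i})$ couple the law of $X_i$ given $x_{<i}$ with the law of $Y_i$ given $y_{>i}$. Then
\[
\pi(x,y)=\prod_{i=1}^n\pi_i(x_i,y_i\mid x_{<i},y_{>i})
\]
is a coupling of $\mu$ and $\nu$. Under it, $X_{<i}$ and $Y_{>i}$ are independent, and given them $(X_i,Y_i)$ has law $\pi_i$.
\end{lemma}

\begin{proof}
The letter $y_1$ occurs only in the first factor, and summing over it leaves $\mu(x_1)$. Then $y_2$ occurs only in the second factor, and summing over it leaves $\mu(x_2\mid x_1)$. Continuing gives the marginal $\mu$. Summing over $x_n,x_{n-1},\dots$ gives $\nu$ in the same way. Summing only over $y_{<i}$ and $x_{>i}$ leaves $\mu(x_{<i})\nu(y_{>i})\pi_i(x_i,y_i\mid x_{<i},y_{>i})$.
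\end{proof}

\begin{proof} (Theorem~\ref{the:bip})
Take a code. Let $X^j$ be uniform on $A_j$ and let $i$ be uniform on $[n]$, all independently. For $j$ on the left side of $G$, let $p_j$ be the conditional law of $X^j_i$ given $X^j_{<i}$. For $j$ on the right side, condition on $X^j_{>i}$ instead. This defines a scheme, and the chain rule gives $\E H(p_j)=\frac1n\log|A_j|$.

Consider a constraint $(jj',f,b)$ with $j$ on the left. Apply Lemma~\ref{lem:coupling} to the uniform laws on $A_j$ and $A_{j'}$, choosing each $\pi_i$ to maximize the mean of $f$. The two histories remain independent, so $(p_j,p_{j'})$ has the same law under $\pi$ as in the scheme. Since $\pi$ is supported on $A_j\times A_{j'}$,
\[
\E f^*(p_j,p_{j'})=\E_\pi\,\frac1n\sum_if(X^j_i,X^{j'}_i)\le b.
\]
Each constraint has its own coupling, but the scheme is the same for all. It is therefore admissible, and Lemma~\ref{lem:segments} completes the proof.
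\end{proof}

\subsection{$\gamma$-uniform set systems}

Let $\Gamma_Q(\gamma)$ be the supremum of $\frac1n\log(|A_1||A_2|)$ over all $\gamma$-uniform systems, and let $q=\log Q$.

\begin{corollary}
\label{cor:gamma}
For $Q\ge2$ and rational $\gamma\ge0$, the exponent $\Gamma_Q(\gamma)$ is the maximum of $\E[H(p)+H(p')]$ over schemes with
\begin{align*}
\E\sum_{a,a'}\min\{p(a),p'(a')\}&\le1+\gamma,\\
\E\sum_{a,a'}\max\{p(a)+p'(a')-1,0\}&\ge1-\gamma.
\end{align*}
For all real $0\le\gamma\le1$ we have $\Gamma_2(\gamma)=1+h(\gamma/2)$ and
\[
q+\gamma\le\Gamma_Q(\gamma)\le q+1+\log(1+\gamma).
\]
\end{corollary}

\begin{proof}
The two summands are the largest and smallest mass that a coupling can give to $(a,a')$. So the displayed conditions are sums of the admissibility conditions. Conversely, a scheme satisfying them becomes admissible after independent uniform permutations of the two alphabets. Theorem~\ref{the:bip} gives the formula. Since $\Gamma_Q$ is monotone, it suffices to prove the remaining claims for rational $\gamma$.

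For $Q=2$, let $s$ be the least of the four probabilities in $p$ and $p'$. The two sums equal $1+2s$ and $1-2s$, so the conditions read $\E s\le\gamma/2$. Also $H(p)+H(p')\le1+h(s)$. Jensen's inequality gives the upper bound, and $p=(\gamma/2,1-\gamma/2)$ with $p'$ uniform attains it.

For the general lower bound let $p$ be uniform. Let $p'$ be uniform on two letters with probability $\gamma$, and a point mass otherwise. For the upper bound, draw $(a,a')$ from $p\otimes p'$ and write $p(a)p'(a')$ as the larger factor times the smaller. Jensen's inequality for each factor bounds $H(p)+H(p')$ by
\[
\log\sum_{a,a'}\min\{p(a),p'(a')\}+\log\sum_{a,a'}\max\{p(a),p'(a')\}.
\]
The last sum is at most $2Q$. Now average over the scheme and use Jensen's inequality again.
\end{proof}

At erasure density $\varepsilon>0$, the rate guaranteed by \cite[Theorem~2]{LVLE} is at most $\Gamma_Q(\gamma)-4(1+\gamma)\varepsilon q-2$. For $\gamma\le1$ this is below the time-sharing rate $q$, whichever $\gamma$-uniform system is used.

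\section{Graphs with an odd cycle}
\label{sec:odd}

\begin{theorem}
\label{the:odd}
Let $G$ be any graph that is not bipartite, and let $c>0$. No algorithm, given a system $\cK$ on $G$, outputs a number within $c$ of $C(\cK)$.
\end{theorem}

\subsection{The reduction}

Let sources $1,\dots,m$ form an odd cycle, with indices taken modulo $m$. All other sources get one-letter alphabets, and all other edges get no constraints. Fix a presentation $(S,\Psi)$. Let $d\ge1$ bound the degrees in $\Psi$, and let $B$ be the set of words in $S$ of length at most $d$, including the empty word $\emptyset$. For an integer $t\ge2$ put
\[
M=2^{t^2},\qquad D=2M+1,\qquad \mathcal{I}=\{-M,\dots,M\}.
\]
The system $\cK_t$ is defined as follows.

\textbf{Reference part}: A letter of each source on the cycle contains, for each $s\in S$, a list of $t$ elements of $\mathcal{I}^2$. A codeword thus contains $t$ vectors in $\mathcal{I}^n\times\mathcal{I}^n$ for each $s$. We call them its \emph{reference $s$-pairs}.

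\textbf{Test part}: A letter of source $1$ also contains an element $(u^w)_{w\in B}$ of $\mathcal{I}^B$ with $\sum_w\psi_wu^w=0$ for all $\psi\in\Psi$. A codeword thus contains vectors $u^w\in\mathcal{I}^n$ that satisfy these equations. Its \emph{test $s$-pairs} are the vectors $(u^w,u^{sw})$ with $sw\in B$.

\textbf{Constraints}: Let $J(u,v)=(u,-v)$ on $\RR^n\times\RR^n$. For codewords of adjacent sources on the cycle and for each $s$, every $s$-pair $z$ of one and every $s$-pair $z'$ of the other must satisfy
\begin{equation}
\label{eq:con}
|\ip{z}{Jz'}|\le n.
\end{equation}
These are two-sided bounds of positive width on the joint type, as in the $\gamma$-uniform condition. The all-zero words form a code. Put
\[
V_t=(mt|S|+1)\log D.
\]

\begin{proposition}
\label{prop:complete}
If $(S,\Psi)$ is solvable, then for every $t$ the system $\cK_t$ has a code of sum rate $V_t$ in which all the inner products in \eqref{eq:con} are zero.
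\end{proposition}

\begin{proposition}
\label{prop:sound}
If $(S,\Psi)$ is not almost solvable, then $C(\cK_t)\le V_t-t$ for all sufficiently large $t$.
\end{proposition}

We first derive the theorem from the two propositions.

\begin{proof} (Theorem~\ref{the:odd})
Suppose that such an algorithm exists; we may take $c$ to be an integer. Given a Turing machine, form the presentation of Lemma~\ref{lem:source}. Run the machine, and in parallel search for a $t$ such that the output on $\cK_t$ is less than $V_t-c$. By the two propositions, such a $t$ exists exactly when the machine does not halt. This decides the halting problem.
\end{proof}

\begin{proof} (Proposition~\ref{prop:complete})
Let $T$ be a solution of size $n$. Let each reference $s$-pair be $(a,T_sa)$, with $a\in\mathcal{I}^n$ chosen freely. Let $u^w=w(T)u^\emptyset$, with $u^\emptyset\in\mathcal{I}^n$ chosen freely. Signed permutations preserve $\mathcal{I}^n$, and $\psi(T)=0$, so these are words over the given alphabets. Every $s$-pair has the form $(a,T_sa)$ and $T_s$ is orthogonal, so all the inner products vanish. There are $mt|S|+1$ free vectors.
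\end{proof}

\subsection{From codebooks to subspaces}

In the rest of this section, asymptotic notation refers to $t\to\infty$. The bounds may depend on $m$ and on the presentation, but they are uniform in $n\ge1$ and in the code. Thus $o(n)$ means $n\cdot o(1)$. For a finite nonempty set $Z$ write
\[
\rho(Z)=\frac{\log|Z|}{n\log D}.
\]

\begin{definition}
A linear map $F$ is \emph{small on} a set $Z$ if $F(Z)$ can be covered by $2^{O(n)}$ balls of radius $O(\sqrt n)$.
\end{definition}

If $O(1)$ maps are small on $Z$, so is the map that lists all their values. We use Milman's ellipsoid theorem, in which $K^\circ$ denotes the polar of $K$.

\begin{fact}[{\cite{Milman}; see \cite[Ch.~7]{Pisier}}]
\label{fact:milman}
There is an absolute constant $C_0$ such that every origin-symmetric convex body $K\subset\RR^N$ has a centered ellipsoid $\cE$ with the following properties: $K$ is covered by $C_0^N$ translates of $\cE$, and $K^\circ$ is covered by $C_0^N$ translates of $\cE^\circ$.
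\end{fact}

\begin{lemma}
\label{lem:split}
For every finite nonempty $Z\subset\RR^{2n}$ there is an orthogonal projection $\Pi$ such that $I-\Pi$ is small on $Z$ and $\Pi$ is small on
\[
Z^*=\{y:|\ip{y}{z}|\le n\text{ for all }z\in Z\}.
\]
\end{lemma}

\begin{proof}
If $Z=\{0\}$, take $\Pi=0$. Otherwise apply Fact~\ref{fact:milman}, within the span of $Z$, to the convex hull $K$ of $Z\cup-Z$. Let $\Pi$ project onto the span of the semi-axes of $\cE$ of length at least $\sqrt n$. Both $(I-\Pi)\cE$ and $\Pi(n\cE^\circ)$ lie in the ball of radius $\sqrt n$. Finally, $Z\subseteq K$, and the projection of $Z^*$ onto the span of $Z$ is $nK^\circ$.
\end{proof}

\begin{lemma}
\label{lem:count}
Let $N=O(n)$ and let $F$ be small on a nonempty set $Z\subseteq\mathcal{I}^N$. Then $\|Fv\|\le\|v\|/t$ on a subspace of $\RR^N$ of dimension at least $n(\rho(Z)-o(1/t))$. If $F$ is an orthogonal projection, its kernel has at least this dimension.
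\end{lemma}

\begin{proof}
Let $E$ be spanned by the right singular vectors of $F$ with singular value greater than $1/t$, and let $r=\dim E$. Consider the points of $Z$ that $F$ maps into one ball of the cover. Their projections onto $E$ are within $O(t\sqrt n)$ of each other. The unit cubes centered at these points have disjoint interiors. They lie in the product of a ball of radius $O(t\sqrt n)$ in $E$ and a ball of radius $O(D\sqrt n)$ in $E^\perp$. In any dimension, a ball of radius $\sqrt n$ has volume at most $e^{\pi n}\int e^{-\pi\|x\|^2}dx=e^{\pi n}$. Hence
\[
|Z|\le2^{O(n)}\,t^r D^{N-r}.
\]
Since $\log D\ge t^2$, we get $N-r\ge n(\rho(Z)-O(t^{-2}\log t))$. The subspace $E^\perp$ proves both claims.
\end{proof}

\subsection{From subspaces to matrices}

\begin{proof} (Proposition~\ref{prop:sound})
Suppose that for infinitely many $t$ there is a code of sum rate greater than $V_t-t$. We show that the presentation is almost solvable.

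Let $Z_{j,s}$ be the set of all reference $s$-pairs that occur in $A_j$. Let $U$ be the set of test parts that occur in $A_1$. A codeword is determined by its reference pairs and its test part, so
\begin{equation}
\label{eq:budget}
t\sum_{j,s}\rho(Z_{j,s})+\rho(U)\ge mt|S|+1-\frac1t .
\end{equation}

\emph{Step 1: dimensions.} Let $\Pi_{j,s}$ be the projection that Lemma~\ref{lem:split} gives for $Z_{j,s}$. By \eqref{eq:con}, $\Pi_{j,s}J$ is small on the $s$-pairs of both neighbors of $j$. So is the projection $J\Pi_{j,s}J$. Lemma~\ref{lem:count} gives
\begin{equation}
\label{eq:rank}
\begin{split}
\rho(Z_{j,s})&\le\tfrac1n\tr\Pi_{j,s}+o(1/t),\\
\rho(Z_{j+1,s})&\le2-\tfrac1n\tr\Pi_{j,s}+o(1/t).
\end{split}
\end{equation}
Thus $\rho(Z_{j,s})+\rho(Z_{j+1,s})\le2+o(1/t)$. Summing over $j$ and $s$ and comparing with \eqref{eq:budget}, we get
\begin{equation}
\label{eq:U}
\rho(U)\ge1-o(1).
\end{equation}
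Since $\rho(U)\le|B|$, the same comparison shows that every sum $\rho(Z_{j,s})+\rho(Z_{j+1,s})$ is $2+o(1)$. The cycle is odd, so the alternating sum of these equations gives $\rho(Z_{j,s})=1+o(1)$. By \eqref{eq:rank}, $\tr\Pi_{j,s}=n+o(n)$.

\emph{Step 2: a matrix for each variable.} Fix $s$ and drop it from the notation. Put $\Pi'_j=I-J\Pi_{j-1}J$, a projection of rank $n+o(n)$. Both $I-\Pi_j$ and $I-\Pi'_j$ are small on $Z_j$. By Lemma~\ref{lem:count}, both have norm at most $1/t$ on a common subspace $E$ with $\dim E\ge n-o(n)$. If $\Pi_E$ is the projection onto $E$, then
\begin{align*}
\|\Pi_j-\Pi_E\|_\Fr^2&=\tr\Pi_j+\dim E-2\tr(\Pi_j\Pi_E)\\
&\le\tr\Pi_j-(1-2/t^2)\dim E\le o(n).
\end{align*}
The same holds for $\Pi'_j$, so $\|\Pi_j-\Pi'_j\|_\Fr=o(\sqrt n)$. For the symmetric involutions $\Omega_j=2\Pi_j-I$ this reads
\[
\|\Omega_j+J\Omega_{j-1}J\|_\Fr=o(\sqrt n).
\]
The map $\Omega\mapsto-J\Omega J$ is an isometry of order two. Going once around the odd cycle therefore gives $\|\Omega_2+J\Omega_2J\|_\Fr=o(\sqrt n)$. Restore the index $s$ and write, in $n\times n$ blocks,
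\[
\Omega_{2,s}=\begin{pmatrix}X_s&T_s^\top\\ T_s&Y_s\end{pmatrix}.
\]
We have shown that $\|X_s\|_\Fr$ and $\|Y_s\|_\Fr$ are $o(\sqrt n)$. All blocks are contractions, and $\Omega_{2,s}^2=I$ gives
\begin{equation}
\label{eq:orth}
\|I-T_s^\top T_s\|_\Fr=\|X_s^2\|_\Fr=o(\sqrt n).
\end{equation}

\emph{Step 3: the relations.} The map $2\Pi_{2,s}J=(I+\Omega_{2,s})J$ is small on the test $s$-pairs of source $1$. Its second block shows that, for each $sw\in B$, the map
\[
u\mapsto T_su^w-(I+Y_s)u^{sw}
\]
is small on $U$. The maps $u\mapsto\sum_w\psi_wu^w$ vanish on $U$. By Lemma~\ref{lem:count} and \eqref{eq:U}, all these maps have norm at most $1/t$ on a subspace $E\subseteq(\RR^n)^B$ of dimension at least $n-o(n)$.

Choose $\xi=o(1)$, $\xi>0$, with $\|Y_s\|_\Fr^2\le\xi^2n$ for all $s$. At most $\xi n$ singular values of $Y_s$ exceed $\sqrt\xi$. After passing to a subspace of $E$ of codimension $o(n)$, we may therefore assume that $\|Y_su^{sw}\|\le\sqrt\xi\,\|u\|$ on $E$ for all $sw\in B$. Then $\|u^{sw}-T_su^w\|=o(\|u\|)$ uniformly on $E$. Induction on the length of $w$ gives
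\[
\|u^w-w(T)u^\emptyset\|=o(\|u\|)\qquad(u\in E,\ w\in B).
\]
In particular $\|u\|=O(\|u^\emptyset\|)$ for large $t$. So the vectors $u^\emptyset$ with $u\in E$ form a subspace of $\RR^n$ of dimension $n-o(n)$, and on it each $\psi(T)$ has norm $o(1)$. As $\|\psi(T)\|=O(1)$, we conclude that $\|\psi(T)\|_\Fr^2=o(n)$.

Finally, replace each $T_s$ by an orthogonal factor from its polar decomposition. By \eqref{eq:orth}, this changes $T_s$, and hence each $\psi(T)$, by $o(\sqrt n)$ in Frobenius norm. The presentation is almost solvable.
\end{proof}

\section{Approximation within a constant factor}
\label{sec:factor}

With many sources the gap can be made multiplicative. The same argument applies to one codebook $A\subseteq\Sigma^n$ that must satisfy the constraints for all $x,y\in A$, including $x=y$. Its capacity is the supremum of $\frac1n\log|A|$. Unlike the previous section, this one uses exact equations as constraints.

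\begin{theorem}
\label{the:factor}
Let $c\ge1$. No algorithm, given $k$ and a system on the complete graph with $k$ vertices, approximates its sum capacity within a factor $c$. The same is true for the capacity of one codebook constrained against itself.
\end{theorem}

Fix a presentation with degrees at most $d$, where $d\ge1$. For $R\ge d$ let $B_R$ be the set of words of length at most $R$. Call $u\in(\RR^n)^{B_R}$ \emph{valid} if
\[
\sum_v\psi_vu^{vw}=0\qquad(\psi\in\Psi,\ |w|\le R-d).
\]
Call $u$ and $\tilde u$ \emph{compatible} if
\[
\ip{u^w}{\tilde u^{w'}}=\ip{u^{sw}}{\tilde u^{sw'}}\qquad(s\in S,\ |w|,|w'|<R).
\]

\begin{lemma}
\label{lem:growth}
If the presentation is not almost solvable, there is $\lambda>0$, independent of $R$ and $n$, with the following property. If all elements of a subspace $E$ are valid and any two of them are compatible, then $\dim E\le n(1+\lambda)^{d-R}$.
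\end{lemma}

\begin{proof} (Theorem~\ref{the:factor})
Take $k=R|B_R|$ sources. Let each alphabet consist of the valid elements of $\{-1,0,1\}^{B_R}$, and require codewords of distinct sources to be compatible. The zero words form a code. If $T$ solves the presentation, every source can use all words $(w(T)a)_w$ with $a\in\{-1,0,1\}^n$. The sum capacity is then at least $k\log3$.

Suppose that the presentation is not almost solvable. Given a code, let $E_j$ be the span of $A_j$. Some $\dim E_j$ coordinates determine an element of $E_j$, so $|A_j|\le3^{\dim E_j}$. Put
\[
E'_j=E_j\cap(E_1+\dots+E_{j-1}).
\]
Compatibility is bilinear, so every element of $E_j$ is compatible with every element of $E_1+\dots+E_{j-1}$. Hence Lemma~\ref{lem:growth} applies to $E'_j$. The numbers $\dim E_j-\dim E'_j$ add up to $\dim(E_1+\dots+E_k)\le|B_R|n$. The sum capacity is therefore at most
\[
k\log3\cdot\big(1/R+(1+\lambda)^{d-R}\big).
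\]
The last factor tends to zero as $R$ grows. So, for the presentation of Lemma~\ref{lem:source}, an approximation within an integer factor $c$ falls below $k/c$ for some $R$ exactly when the machine does not halt. As before, this would decide the halting problem.

For one codebook, apply Lemma~\ref{lem:growth} to its span. The capacity is at least $\log3$ in the first case and at most $(1+\lambda)^{d-R}\log3$ in the second.
\end{proof}

\begin{proof} (Lemma~\ref{lem:growth})
Let $L_r\subseteq\RR^n$ be the span of all $u^w$ with $u\in E$ and $|w|\le r$. By compatibility, $u^w\mapsto u^{sw}$ extends to a linear isometry on $L_{R-1}$, and then to an orthogonal map $O_s$ of $\RR^n$. Thus $u^w=w(O)u^\emptyset$, which gives $\dim E=\dim L_0$. Also $O_sL_r\subseteq L_{r+1}$ for $r<R$. By validity, each $\psi(O)$ vanishes on $L_{R-d}$.

Let $r\le R-d$ and $N=\dim L_r$, and suppose that $\dim L_{r+1}<(1+\lambda)N$. Both $L_r$ and $O_sL_r$ lie in $L_{r+1}$, so $L_r\cap O_s^{-1}L_r$ has codimension at most $\lambda N$ in $L_r$. Choose an orthogonal map $T_s$ of $L_r$ that agrees with $O_s$ on this subspace. By induction, $w(T)$ agrees with $w(O)$ on a subspace of $L_r$ of codimension at most $|w|\lambda N$. So $\psi(T)$ has rank $O(\lambda N)$ and norm $O(1)$, and $\|\psi(T)\|_\Fr^2=O(\lambda N)$, with constants depending only on the presentation. This is impossible for small enough $\lambda$. For such $\lambda$ we get $\dim L_{r+1}\ge(1+\lambda)\dim L_r$ for all $r\le R-d$, and the lemma follows.
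\end{proof}

\section{Implications on $\Rzero$}
\label{sec:channel}

We now return to channels. Let $G$ have no isolated vertices, and let $Q=2^q$ with $q\ge2$ even.

\begin{definition}
In a \emph{header-controlled channel} $W$ on $G$, each source $j$ sends, in each use, a header $a_j\in\Sigma_j$ and a payload of $\ell$ symbols from $[Q]$. Each source has one or more terminals, all of which must decode its message. Terminal $r$ belongs to a source $j(r)$, is disturbed by a neighbor $j'(r)$, and has a function $g_r$ with values in $\{0,\dots,\ell\}$. It receives $a_{j(r)}$ and the first $g_r(a_{j(r)},a_{j'(r)})$ payload symbols of its source. The others are erased.
\end{definition}

These channels are deterministic and memoryless, and they place no constraints on the codewords. Let $\Rzero$ be the zero-error sum capacity, with each source counted once. Put $\zeta=k\ell q/(\sqrt Q-1)$ and
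\[
\Theta=\max\sum_j\Big(\E H(p_j)+q\min_{r:j(r)=j}\E\,(g_r)_*(p_j,p_{j'(r)})\Big),
\]
where the maximum is over all schemes.

\begin{theorem}
\label{the:channel}
If $G$ is bipartite, every header-controlled channel on $G$ satisfies $\Theta-\zeta\le\Rzero\le\Theta$. If $G$ is not bipartite, no algorithm approximates $\Rzero$ within any additive constant for header-controlled channels on $G$, even for those with $\zeta\le1$.
\end{theorem}

For nonempty sets $A_j\subseteq\Sigma_j^n$, let $v_j$ be the minimum of $\sum_ig_r(x_i,y_i)$ over all terminals $r$ of $j$, all $x\in A_j$ and all $y\in A_{j'(r)}$. Let $\Lambda$ be the supremum of $\frac1n\sum_j(\log|A_j|+qv_j)$ over all $n$ and all such sets.

\begin{lemma}
\label{lem:channel}
On every graph, $\Lambda-\zeta\le\Rzero\le\Lambda$.
\end{lemma}

\begin{proof}
Take a zero-error code. By concatenating copies we may assume that its length $n$ is large. For a header word $x$ of source $j$, let $v(x)$ be the least number of payload symbols that reach one of its terminals, over all codewords of the neighbors. Fix a terminal and a neighboring codeword that attain it. Codewords with header $x$ must differ on the surviving positions, so there are at most $Q^{v(x)}$ of them. The function $v$ takes at most $\ell n+1$ values. Choose the value that accounts for the most codewords of $j$, and let $A_j$ be the set of header words with that value. Source $j$ then has at most $(\ell n+1)|A_j|Q^{v_j}$ codewords. This proves the upper bound.

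For the lower bound we use algebraic-geometry codes \cite{TVZ}. Since $Q$ is a square prime power, there are arbitrarily large lengths $N$ for which, for every integer $e\ge0$, some code over $[Q]$ corrects $e$ erasures and has at least $Q^{N-e-N/(\sqrt Q-1)-o(N)}$ words. Given sets $A_j$, use $b=\lceil N/(\ell n)\rceil$ blocks of length $n$. Source $j$ sends any header word in $A_j^b$. Its payload is a padded word from such a code with $e=b(\ell n-v_j)$. All its terminals decode. As $N\to\infty$, its rate is at least $\frac1n(\log|A_j|+qv_j)-\zeta/k-o(1)$.
\end{proof}

\begin{proof} (Theorem~\ref{the:channel})
Any sets $A_j$ form a code for the system that bounds the mean of each $g_r$ from below by $v_{j(r)}/n$. If $G$ is bipartite, Theorem~\ref{the:bip} therefore gives $\Lambda\le\Theta$. Lemma~\ref{lem:segments}, with rational bounds just below the minima in $\Theta$, gives $\Lambda\ge\Theta$. Now apply Lemma~\ref{lem:channel}.

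Otherwise use the alphabets of $\cK_t$ as header alphabets. Each constraint \eqref{eq:con} on an edge $\{j,j+1\}$ has the form $|\frac1n\sum_if(x_i,y_i)|\le1$, where $f$ is integer-valued and $|f|\le2M^2$. Put $\ell=4M^2$. For each such $f$, give source $j$ two terminals disturbed by $j+1$, with functions $2M^2+f$ and $2M^2-f$. Give each source off the cycle one terminal with function $0$. Choose an even $q\ge\sum_j\log|\Sigma_j|$ so large that $\zeta\le1$.

For sets $A_j$, let $\Delta_j$ be the largest value of $|\frac1n\sum_if(x_i,y_i)|$ over the constraints and pairs of words on the edge $\{j,j+1\}$. Then
\[
\Lambda-2mM^2q=\sup\sum_{j=1}^m\Big(\frac1n\log|A_j|-q\Delta_j\Big).
\]
If the presentation is solvable, the right side is at least $V_t$ by Proposition~\ref{prop:complete}. In any case it is at most $C(\cK_t)$: the sum is negative if some $\Delta_j$ exceeds $1$, and otherwise the sets form a code for $\cK_t$. Since $|\Rzero-\Lambda|\le1$, Proposition~\ref{prop:sound} and the search used for Theorem~\ref{the:odd} complete the proof.
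\end{proof}

\section{Conclusion and open problems}
\label{sec:conc}

Whether zero-error rates under linear joint-type constraints can be computed is decided by the graph. If it is bipartite, the two sides can be read in opposite directions, and every code is matched by a segment code. If it has an odd cycle, good codes can be forced to encode approximate solutions of any presentation.

Our reductions use large alphabets and many constraints on each edge. We do not know whether uncomputability persists with one two-sided constraint per edge, which is the natural case for channels with one terminal per source. Nor do we know whether the triangle already rules out approximation within some fixed factor greater than one. Finally, Theorem~\ref{the:odd} does not exclude formulas for particular constraints, and we leave open the exponent of $\gamma$-uniform systems of three or more codebooks.

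\end{document}
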